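# Deconvolving densities on an interval with unknown bell-shaped errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a compactly supported density, up to location, from one univariate sample with additive errors. The error distribution is unknown. It is only assumed to be weakly bell-shaped, or a convolution of such distributions. The density has Sobolev smoothness $\beta>1$ on an interval of unknown length and is positive at both endpoints. For ordinary smooth errors of unknown order $\gamma$ and sufficiently large density classes, the minimax squared risk is $n^{-\min\{2\beta/(2\beta+2\gamma+1),\,1-2\theta/\pi\}+o(1)}$. Here $\theta\in(0,\pi/2)$ bounds the angle between the real axis and the complex zeros of the Fourier transform of the density. Below a critical angle, the classical rate for known errors is attained with no loss in order. If the smoothness of the error is unrestricted, the minimax rate is $(\ln n)^{-3\beta/2}$. One minimum distance estimator attains all these rates. It uses the constants of the density class, but neither $\theta$ nor any parameter of the error.

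## 1. Introduction

In density deconvolution one observes $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where all variables on the right are independent. The $\varepsilon_j$ have a common distribution $G$, and the common density of the $X_j$ is to be estimated. Suppose that $G$ is known and that its characteristic function $G^{ft}(t)$ decays like $|t|^{-\gamma}$. Then the optimal mean integrated squared error (MISE) for densities of smoothness $\beta$ has order $n^{-2\beta/(2\beta+2\gamma+1)}$. For normal errors it has order $(\ln n)^{-\beta}$. See Carroll & Hall (1988) and Fan (1991, 1993).

In applications $G$ is rarely known. The usual remedies need more data, such as a sample of errors (Neumann (1997)) or replicated measurements (Li & Vuong (1998)). With a single sample, most methods specify $G$ up to a scale parameter; see Butucea & Matias (2005), Meister (2006) and Schwarz & Van Bellegem (2010). Kneip, Simar & Van Keilegom (2015) and Bertrand, Van Keilegom & Legrand (2019) combine a support restriction with normal errors of unknown variance. Delaigle & Hall (2016) allow an unknown symmetric error, but need the signal to be determined by its phase function, which rules out symmetric signals.

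Meister (2005) showed that compact support permits a nonparametric class of errors. If $G^{ft}$ is known on an interval around zero, analytic continuation gives the optimal rate $(\ln n/\ln\ln n)^{-2\beta}$. Gassiat, Le Corff & Lehéricy (2022) obtained this rate with unknown errors in dimension at least two, when the signal has two dependent blocks whose errors are independent. That structure is not available in dimension one.

In the current paper we keep the compact support and the single univariate sample, and we replace all numerical knowledge of $G$ by a shape condition. The error is to be weakly bell-shaped. This covers the normal, Laplace, gamma, logistic, Student, lognormal and stable distributions within one nonparametric class, and it requires neither symmetry nor moments. Every compactly supported distribution is then identifiable up to location.

Our main results concern densities of smoothness $\beta>1$ on their interval of support which are positive at both endpoints. For ordinary smooth errors the minimax rate is algebraic, and we determine its exponent. It depends on the largest angle $\theta$ between the real axis and a complex zero of the Fourier transform of the density. If

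$$\theta<\theta^*:=\frac{\pi}{2}\cdot\frac{2\gamma+1}{2\beta+2\gamma+1},\tag{1}$$

the rate is the same as for a known error distribution. Beyond $\theta^*$ the exponent is $1-2\theta/\pi$. Over errors of arbitrary smoothness the optimal rate is $(\ln n)^{-3\beta/2}$. The densities of Meister (2005) are smooth across the endpoints, and Section 4 shows that algebraic rates are impossible for such classes under our error model.

Several ideas are borrowed. The Fourier description of bell-shaped functions is due to Kwaśnicki (2020) and Kwaśnicki & Simon (2022). Complex zeros were used for identification by Lane & Bates (1987) in imaging and, together with Hadamard's theorem, by Gassiat et al. (2022). Our Lemma 2 builds on interpolation at the zeros of sine-type functions (Levin (1996)). The damping factors in our contour integrals follow Carleman's method of analytic continuation.

## 2. Methodology

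A smooth density is *bell-shaped* if it tends to zero at $\pm\infty$ and its $k$th derivative changes sign exactly $k$ times, for every $k$. A distribution is *weakly bell-shaped* if its convolution with every normal density is bell-shaped. This includes all bell-shaped densities, as well as non-smooth ones such as the Laplace density. Write $\mathbb H=\{z:\operatorname{Re}z>0\}$ and

$$\mathcal G:=\big\{G:\ G^{ft}(t)=e^{-tq(t)}\text{ for }t>0,\ \ q\text{ holomorphic on }\mathbb H,\ \operatorname{Re}q\ge0\big\}.\tag{2}$$

We use two published facts.

**(B1)** Every weakly bell-shaped distribution belongs to $\mathcal G$ (Kwaśnicki & Simon (2022), Theorem 1.3, Corollary 2.1 and the comment following it).

**(B2)** An infinitely divisible distribution with Lévy density $\ell$ is weakly bell-shaped if $u\ell(u)$ and $u\ell(-u)$ are completely monotone on $(0,\infty)$ (Kwaśnicki (2020), Corollary 1.2). These are the extended generalised gamma convolutions; see Bondesson (1992) for the examples named above.

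The class $\mathcal G$ is closed under convolution, translation and scaling. Our upper bounds hold in $\mathcal G$, while our lower bounds use only weakly bell-shaped errors. For uniform statements we put

$$\mathcal G_\mu^\gamma:=\{G\in\mathcal G:|G^{ft}(t)|\ge\mu(1+|t|)^{-\gamma}\ \forall t\},\qquad \mathcal G_{\mu,\nu}:=\{G\in\mathcal G:|G^{ft}(t)|\ge\mu\ \forall|t|\le\nu\},$$

where $\mu\in(0,1)$ and $\gamma,\nu>0$. Every $G\in\mathcal G$ lies in some $\mathcal G_{\mu,\nu}$.

**Proposition 1** *Let $P_1,P_2$ be compactly supported distributions and $G_1,G_2\in\mathcal G$. If $P_1*G_1=P_2*G_2$, then $P_1$ is a translate of $P_2$, and $G_1$ is the opposite translate of $G_2$.*

The reason is that the transform of the error has no zeros off the imaginary axis, whereas that of the signal has no zeros on it.

As the location of $G$ is free, we centre the support of the signal at zero. Thus $X_j$ has the density $S^{-1}f(\cdot/S)$. The unknown $S$ lies in a compact interval $I\subset(0,\infty)$ containing $1$, and $f$ belongs to

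$$\mathcal F:=\{f\text{ density on }[-1,1]:\ \|f\|_\beta\le M,\ f(-1)\ge\lambda,\ f(1)\ge\lambda\}.\tag{3}$$

Here $\beta>1$ and $M,\lambda>0$. The norm $\|\cdot\|_\beta$ is that of the Sobolev space $H^\beta(-1,1)$, and $\|\cdot\|$ is the $L_2$-norm. We define the *angle* of $f$ and the corresponding subclass by

$$\theta(f):=\sup\{\arctan|y/x|:\ f^{ft}(x+iy)=0\},\qquad \mathcal F_\theta:=\{f\in\mathcal F:\theta(f)\le\theta\}.$$

By Lemma 1 below, $\mathcal F=\mathcal F_\theta$ for some $\theta<\pi/2$. So the angle grades the class $\mathcal F$ without restricting it.

Let $\hat\phi_n(t)=n^{-1}\sum_je^{itY_j}$. We compare characteristic functions on all scales at once by the norm

$$\|D\|_*^2:=\sup_{T\ge1}\frac1T\int_0^T|D(t)|^2dt.$$

Our estimator $(\hat f_n,\hat S_n,\hat G_n)$ is a triple in $\mathcal F\times I\times\mathcal G$ which comes within $n^{-1/2}$ of the infimum of

$$\big\|\hat\phi_n-f^{ft}(S\,\cdot)\,G^{ft}\big\|_*.\tag{4}$$

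For measurability, take the first such triple in a fixed sequence whose characteristic functions are $L_2$-dense in the model. The estimator has no bandwidth. It depends on $\beta,M,\lambda,I$, but not on $\gamma,\mu,\nu,\theta$. We do not address its efficient computation.

## 3. Asymptotic properties

We consider the risk

$$R_n(f,S,G):=\mathbb E\big[\|\hat f_n-f\|^2+(\hat S_n-S)^2\big].$$

If the support is known, that is $I=\{1\}$, this is the MISE. In general it bounds, up to a constant, the mean squared $L_1(\mathbb R)$-error of the estimator $\hat S_n^{-1}\hat f_n(\cdot/\hat S_n)$ of the density of $X_j$. If one prefers to assume centred errors of bounded variance, the centre of the support is estimated by $\bar Y-\hat S_n\int u\hat f_n(u)du$, with mean squared error $O(R_n+1/n)$.

**Theorem 1** *Let $\beta>1$. The estimator defined by (4) has the following properties.*

*(a) For all $\gamma,\mu$ and $0\le\theta<\theta'<\pi/2$,*

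$$\sup_{G\in\mathcal G_\mu^\gamma}\ \sup_{f\in\mathcal F_\theta,\,S\in I}R_n(f,S,G)=O\big(n^{-2\beta/(2\beta+2\gamma+1)}+n^{-(1-2\theta'/\pi)}\big).$$

*(b) For all $\mu,\nu$,*

$$\sup_{G\in\mathcal G_{\mu,\nu}}\ \sup_{f\in\mathcal F,\,S\in I}R_n(f,S,G)=O\big((\ln n)^{-3\beta/2}\big).$$

In particular, every class $\mathcal G_\mu^\gamma$ admits an algebraic rate on the whole of $\mathcal F$. The next theorem shows that none of the exponents can be improved, even if the support is known.

**Theorem 2** *Let $\beta>1$, $\theta\in(0,\pi/2)$, $\mu\in(0,1)$ and $S=1$. Suppose that $M$ is large enough and $\lambda$ small enough, depending on $\beta$ and $\theta$. Then there is $c>0$ such that, for all large $n$ and every estimator $\tilde f_n$:*

*(a)*

$$\sup_{G\in\mathcal G_\mu^\gamma}\ \sup_{f\in\mathcal F_\theta}\mathbb E\|\tilde f_n-f\|^2\ge c\,\big(n^{-2\beta/(2\beta+2\gamma+1)}+n^{-(1-2\theta/\pi)}(\ln n)^{-2}\big),$$

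*(b)*

$$\sup_{G\in\mathcal G_{\mu,\nu}}\ \sup_{f\in\mathcal F}\mathbb E\|\tilde f_n-f\|^2\ge c\,(\ln n)^{-3\beta/2}.$$

*Both bounds remain true if $G$ is required to be weakly bell-shaped. The first term in (a) is already a lower bound for one fixed, known $G$.*

Hence, under the conditions of Theorem 2, the minimax risk over $\mathcal F_\theta$ and $\mathcal G_\mu^\gamma$ has the exact order $n^{-2\beta/(2\beta+2\gamma+1)}$ when $\theta<\theta^*$. When $\theta\ge\theta^*$ it equals $n^{-(1-2\theta/\pi)+o(1)}$. In that range we determine the exponent, but not the exact order.

The rate in (b) is faster than the rate $(\ln n)^{-\beta}$ for known normal errors and unrestricted support. It is slower than the rate of Meister (2005), where $G^{ft}$ is known near zero.

## 4. Examples

If $f$ is even, positive and nondecreasing on $[0,1]$, then $\theta(f)=0$ by a theorem of Pólya (1918). The uniform density is an example.

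For $f(u)\propto e^{au}$ the zeros are $k\pi+ia$, $k\ne0$, so $\theta(f)=\arctan(|a|/\pi)$. Take $\beta=\gamma=2$, which covers Laplace errors. Then $\theta^*$ is $50^\circ$, and Theorem 1 gives the classical rate $n^{-4/9}$ for $|a|\le3.74$. Such a density may vary by a factor of more than $1700$ across its support.

Some condition at the endpoints is needed for algebraic rates. Let $f$ be an infinitely differentiable density on $\mathbb R$ supported on $[-1/2,1/2]$. Let $G^{ft}(t)=(1+t^2/L^2)^{-\gamma/2}$ with $L=8\ln n$, and let $G'$ be $G$ conditioned on $[-1/2,1/2]$. Both $G$ and the point mass at zero are weakly bell-shaped members of $\mathcal G_\mu^\gamma$. Since $\int e^{L|u|/2}dG(u)$ is bounded, $G$ and $G'$ are at total variation distance $O(n^{-2})$. So $n$ observations cannot distinguish the signal $f$ with error $G$ from the signal $f*G'$ without error. The moduli of the two signal transforms differ by at least $cL^{-2}$ on $[1/2,1]$. Therefore the minimax MISE over sufficiently large classes of the kind used in Meister (2005) is at least $c(\ln n)^{-4}$, even up to translation.

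## 5. Lemmas and Proofs

We write $z=x+iy$, $F=f^{ft}$ and $F_j=f_j^{ft}$. The positive constants $c,C$ may change from line to line. They depend only on the parameters of the classes and on the fixed angles.

For $q$ as in (2) and $t,t'>0$, the Schwarz lemma gives the standard inequalities

$$|q'(z)|\le\frac{\operatorname{Re}q(z)}x,\qquad \operatorname{Re}q(t)\le\max\Big\{\frac t{t'},\frac{t'}t\Big\}\operatorname{Re}q(t'),\qquad |q(z)-i\operatorname{Im}q(t)|\le\frac{(|z|+t)^2}{xt}\operatorname{Re}q(t).\tag{5}$$

**Proof of Proposition 1:** Put $F_j=P_j^{ft}$. By the identity theorem, $F_1=mF_2$ on $\mathbb H$, where $m$ is holomorphic and has no zeros. This is all we need to show that $P_1$ is a translate of $P_2$.

The functions $F_1,F_2$ have the same zeros in $\mathbb H$, with multiplicities. As $F_j(-\bar z)=\overline{F_j(z)}$, the same holds in the left half-plane. On the imaginary axis both are positive. They are entire functions of exponential type with $F_j(0)=1$, so Hadamard's theorem gives $F_1(z)=e^{az}F_2(z)$. The symmetry forces $a$ to be imaginary. The statement on the $G_j$ follows because the real zeros of $F_2$ are isolated. ■

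**Lemma 1** *For $f\in\mathcal F$ let $\Phi(z)=izF(z)$. Then $(1+|z|)(|F|+|F'|)+|\Phi''|\le Ce^{|y|}$, and there are constants $y_0,A\ge1$ such that*

*(i) $|\Phi(z)|\ge\lambda e^{|y|}/2$ if $|y|\ge y_0$;*

*(ii) $|\Phi(z)|\ge\lambda/4$ if $x\ge A$ and $|\sin x|\ge1/2$;*

*(iii) $|\Phi(z)|+|\Phi'(z)|\ge\lambda$ if $x\ge A$;*

*(iv) each box $B_k:=\{|x-k\pi|\le\pi/2,\ |y|\le y_0\}$ with integer $k\ge A$ contains a zero of $F$;*

*(v) $|F(z)|\ge ce^{-|y|}$ if $|x|\le3/2$.*

**Proof of Lemma 1:** Partial integration gives $\Phi=\Phi_0-r$, where

$$\Phi_0(z)=f(1)e^{iz}-f(-1)e^{-iz},\qquad r(z)=\int_{-1}^1f'(u)e^{izu}du.$$

This implies the upper bounds. Since $\beta>1$, the class $\mathcal F$ is compact in $H^1(-1,1)$. Approximating $f'$ in $L_1$ by finitely many step functions shows that $e^{-|y|}(|r|+|r'|)\to0$ as $|z|\to\infty$, uniformly on $\mathcal F$. Moreover,

$$|\Phi_0|\ge\lambda e^{|y|}-Ce^{-|y|},\qquad|\operatorname{Im}\Phi_0|\ge\lambda e^{|y|}|\sin x|,\qquad|\Phi_0|+|\Phi_0'|\ge2\lambda e^{|y|}.$$

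These give (i)–(iii) for large $y_0,A$. They also give $|r|<|\Phi_0|$ on $\partial B_k$. As $\Phi_0$ vanishes at $k\pi+\frac i2\ln(f(1)/f(-1))$, Rouché's theorem yields (iv). Finally, (v) follows from $\operatorname{Re}F(z)=\int f(u)e^{-yu}\cos(xu)\,du$. ■

The next lemma is the main tool. It recovers $f$ and $S$ stably in the presence of an arbitrary holomorphic multiplier. For $\theta_1\in(0,\pi/2)$ put

$$\Omega:=\{x\ge1,\ |y|\le\min(y_0,x\tan\theta_1)\},\qquad K:=\{|x|\tan\theta_1\le|y|\le y_0\}.$$

**Lemma 2** *Given $\theta_1,c_1,C_1$, there are $\eta_0,N_0,C>0$ with the following property. Let $f_1,f_2\in\mathcal F$ with $|F_2|\ge c_1$ on $K$. Let $|s-1|\le\eta_0$, let $m$ be holomorphic on $\mathbb H$, and put $V(z)=F_1(sz)-m(z)F_2(z)$. If*

$$\sum_{k=0}^{2N}\ \max_{B_k\cap\Omega}|V|^2\le C_1N^{-2\beta}\tag{6}$$

*for an integer $N\ge N_0$, then $\|f_1-f_2\|^2+N(s-1)^2\le CN^{-2\beta}$.*

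**Proof of Lemma 2:** Put $h=f_1-f_2$, $H=F_1-F_2$ and $\Phi_j=izF_j$. Choose $N_0\ge A+1$ such that $B_k\subset\Omega$ for $k\ge N_0$. With a small constant $c_0$, to be fixed below, let

$$J=\min\{N,\lfloor c_0/|s-1|\rfloor\},\qquad \tau=\sum_{k\ge J}\max_{B_k}|H|^2,$$

where $J=N$ if $s=1$. For small $\eta_0$ we have $J\ge N_0$.

*The tail.* By subharmonicity, $\tau$ is at most a constant times the area integral of $|H|^2$ over $\{x\ge J,\ |y|\le y_0+1\}$. Extension by zero is bounded from $H^{1/4}(-1,1)$ to $H^{1/4}(\mathbb R)$ (Lions & Magenes (1972), Chapter 1, Theorem 11.4). We apply this to $h(u)e^{-yu}$ and interpolate between $L_2$ and $H^\beta$ to obtain

$$\tau\le CJ^{-1/2}\|h\|_{1/4}^2\le C\big(J^{-2\beta}\big)^{1/(4\beta)}\big(\|h\|^2\big)^{1-1/(4\beta)}.\tag{7}$$

*The scale.* Let $a\in B_k$ be a zero of $F_2$, where $J\le k<2J$. Then $F_1(a)=H(a)$ and $F_1(sa)=V(a)$. Put $d=(s-1)a$, so that $|d|\le Cc_0\le1$. Taylor's formula and Lemma 1(iii) give

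$$\lambda|d|\le\big(|\Phi_1(a)|+|\Phi_1'(a)|\big)|d|\le|\Phi_1(sa)|+2|\Phi_1(a)|+C|d|^2.$$

For small $c_0$ the last term is absorbed. Dividing by $|a|$, we get $|s-1|\le C(|V(a)|+|H(a)|)$. Squaring and summing over $k$ yields

$$J(s-1)^2\le C(N^{-2\beta}+\tau).\tag{8}$$

*The density.* Let $\Psi=H/\Phi_2$. By Lemma 1(i) and the Paley–Wiener theorem, $\Psi$ belongs to the Hardy space $H^2$ of each of the half-planes $y>y_0$ and $y<-y_0$. Hence, for $\operatorname{Im}w=y_0+1$,

$$\Psi(w)=\frac1{2\pi i}\int\frac{\Psi(z)}{w-z}\,dz,\tag{9}$$

where the integral runs over the positively oriented boundary of the strip $|y|<y_0$.

The part of the strip outside $\Omega\cup(-\Omega)$ lies in $K\cup\{|x|\le1\}$. There $F_2$ has no zeros, and $H(0)=0$, so $\Psi$ has no poles. Put $\xi=(J+1/2)\pi$. We may therefore replace the contour by

$$\Gamma_1=\partial(\Omega\cap\{x\le\xi\}),\qquad\Gamma_2=\partial(\Omega\cap\{x\ge\xi\})$$

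and their mirror images in the imaginary axis. On these curves $|\Phi_2|\ge c$, by Lemma 1(i), (ii), (v) and the assumption on $K$.

On the closed curve $\Gamma_1$ we may replace $\Psi$ by $(F_1-mF_2)/\Phi_2$, because the difference $(m-1)/(iz)$ is holomorphic on $\mathbb H$. As $zF_1'(z)$ is bounded in horizontal strips, $|F_1-mF_2|\le|V|+C|s-1|$ on $\Gamma_1$. The mirror image is treated in the same way, since $\Psi(-\bar z)=\overline{\Psi(z)}$.

The integral operator in (9) is bounded from $L_2$ of these curves to $L_2$ of the line $\operatorname{Im}w=y_0+1$, uniformly in $J$. For the horizontal parts this follows from Plancherel's theorem. The other parts have bounded total length, so there the operator has bounded Hilbert–Schmidt norm. On the line, $|H|\le C|\Psi|$, and the $L_2$-norm of $H$ is at least $c\|h\|$. Consequently

$$\|h\|^2\le C\big(N^{-2\beta}+J(s-1)^2+\tau\big).$$

We combine this with (8) and absorb $\tau$ by (7) and Young's inequality. The result is

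$$\|h\|^2+J(s-1)^2\le CJ^{-2\beta}.$$

If $J<N$, then $J|s-1|\ge c_0/2$, and the last inequality gives $J^{2\beta-1}\le C$. For small $\eta_0$ this contradicts $J\ge c_0/(2\eta_0)$. Hence $J=N$. ■

Now consider two triples $(f_j,S_j,G_j)\in\mathcal F\times I\times\mathcal G$ with $G_1\in\mathcal G_{\mu,\nu}$. Suppose that the characteristic functions $\phi_j$ of the observations satisfy $\|\phi_1-\phi_2\|_*\le\delta$.

We divide both observations by $S_2$ and put $s=S_1/S_2$. This changes the distance and the constants $\mu,\nu$ by bounded factors only. We also add a common constant to both errors so that $q_1(1)$ is real, which does not alter $|\phi_1-\phi_2|$ on the real line. With $\psi_j=zq_j$ we then have, on $\mathbb H$,

$$\phi_1(z)=F_1(sz)e^{-\psi_1(z)},\qquad\phi_2(z)=F_2(z)e^{-\psi_2(z)}.$$

Put $D=\phi_1-\phi_2$ and $V=e^{\psi_1}D$. Then $V$ has the form in Lemma 2, with $m=e^{\psi_1-\psi_2}$, and

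$$\int_0^T|D|^2dt\le C\delta^2T,\qquad T\ge1.\tag{10}$$

**Lemma 3** *In this setting, for small $\delta$,*

$$|q_j(z)|\le C(1+|z|)^2/x,\qquad|\psi_j'(z)|\le C(1+|z|)^3/x^2,\qquad z\in\mathbb H.\tag{11}$$

*Moreover, $\|f_1-f_2\|+|s-1|\to0$ as $\delta\to0$, uniformly in the two triples.*

**Proof of Lemma 3:** On some fixed interval $[t_0,2t_0]$ we have $|\phi_1|\ge c$. By (10), $|\phi_2|\ge c/2$ at some point of it. So (5) gives $\operatorname{Re}q_j(1)\le C$ for $j=1,2$.

Let $b=\operatorname{Im}q_2(1)$. By (5) and Lemma 1, the functions $\phi_1(t)$ and $e^{ibt}\phi_2(t)$ have bounded derivatives on $[1/2,1]$, and $|\phi_2|\ge c$ there. Partial integration gives $|\int_{1/2}^1\phi_1\bar\phi_2\,dt|\le C/|b|$. By (10), the same quantity is at least $c-C\delta$. Thus $|b|\le C$, and (11) follows from (5).

Take a sequence of pairs of triples with $\delta\to0$. By compactness of $\mathcal F$, (11) and Montel's theorem, $f_1,f_2,s,\psi_1,\psi_2$ converge along a subsequence. In the limit $F_1(sz)=e^{\psi_1-\psi_2}F_2(z)$ on $\mathbb H$. By the proof of Proposition 1, the two limiting signals are translates of each other. Their supports have the endpoints $\pm s$ and $\pm1$. Hence $s=1$ and $f_1=f_2$ in the limit. ■

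**Lemma 4** *If $\phi$ is the characteristic function of $Y_1$, then $\mathbb E\|\hat\phi_n-\phi\|_*^2\le C/n$, uniformly in $f\in\mathcal F$, $S\in I$ and $G$.*

**Proof of Lemma 4:** Put $Z_j(t)=e^{itY_j}-\phi(t)$. Then

$$\frac nT\int_0^T|\hat\phi_n-\phi|^2dt\le4+U_T,\qquad U_T=\frac1n\sum_{j\ne l}\operatorname{Re}\frac1T\int_0^TZ_j\bar Z_l\,dt.$$

Terms belonging to different unordered pairs are uncorrelated. Since $|\phi|\le1$ and $\int|\phi|^2\le C$, we obtain

$$\mathbb EU_T^2\le\frac2{T^2}\int_0^T\!\!\int_0^T|\phi(t-t')-\phi(t)\phi(-t')|^2dt\,dt'\le\frac CT.$$

So $\mathbb E\sup_{k\ge0}|U_{2^k}|\le C\sum_k2^{-k/2}$. Restricting $T$ to powers of two loses at most a factor $2$. ■

**Proof of Theorem 1:** Let the first triple be the true one and the second the estimator. Note that $\mathcal G_\mu^\gamma\subset\mathcal G_{\mu2^{-\gamma},1}$. By (4), we may take $\delta=2\|\hat\phi_n-\phi\|_*+n^{-1/2}$. Lemma 4 gives $\mathbb E\delta^2\le C/n$. Put

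$$L=\ln(1/\delta),\qquad r=\delta^{2\beta/(2\beta+2\gamma+1)}+\delta^{1-2\theta'/\pi}.$$

We show that, for small $\delta$, the loss is at most $Cr^2$ in case (a) and at most $CL^{-3\beta/2}$ in case (b). The loss is always bounded. So (a) then follows from Jensen's inequality, and (b) from $\mathbb P(\delta>n^{-1/4})\le Cn^{-1/2}$.

**(a)** Fix $\theta_1\in(\theta,\theta')$. By Hurwitz's theorem $\mathcal F_\theta$ is compact, so $|F_1|\ge c$ on $K$. By Lemma 3, we have $|F_2|\ge c/2$ on $K$ for small $\delta$, and $s\to1$. It therefore suffices to verify (6) for $N=\lfloor r^{-1/\beta}\rfloor$. By (10) and the assumption on $G_1$,

$$\int_0^T|V|^2dt\le C\delta^2T^{2\gamma+1},\qquad T\ge1.\tag{12}$$

*Growth of $V$.* Let $T_*=\delta^{-2/(2\gamma+3)}$. Since $\beta>1$, we have $N=o(T_*)$. For $T$ above a constant, Lemma 1(ii) gives $\int_T^{2T}|\phi_1|^2dt\ge cT^{-2\gamma-1}$. If also $T\le T_*$, then (10) shows that the same holds for $\phi_2$. So $\operatorname{Re}\psi_2\le C\ln T$ at some point of $[T,2T]$. By (5),

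$$\operatorname{Re}q_j(t)\le Ct^{-1}\ln(2+t),\qquad|q_j'(t)|\le Ct^{-2}\ln(2+t),\qquad1\le t\le T_*,\quad j=1,2.$$

Hence $|q_j|\le C$ on $[1,T_*]$. The last inequality of (5), with $t=|z|$, now gives

$$|V(z)|\le e^{C|z|},\qquad1\le|z|\le T_*,\quad|\arg z|\le\pi/4.\tag{13}$$

*High frequencies.* Let $|y|\le y_0$, $8y_0\le x\le T_*/2$ and $\sigma\ge1$. With $w=t-z$, we claim that

$$V(z)=\int_{x/2}^{3x/2}V(t)\,\frac{\sin(\sigma w)\sin w}{\pi w^2}\,e^{-\sigma w^2/x}\,dt+O\big(e^{(C-\sigma/16)x}\big).\tag{14}$$

By continuity we may assume $y\ne0$. Split $\sin(\sigma w)$ into its two exponentials. For the part with $e^{\pm i\sigma w}$, close the contour by vertical sides and the horizontal side $\operatorname{Im}w=\pm x/4$. Exactly one of the two rectangles contains the pole $w=0$, which contributes $V(z)$. On the added sides $|e^{\pm i\sigma w-\sigma w^2/x}|\le e^{-\sigma x/16}$, and the other factors are at most $e^{Cx}$ by (13). This proves (14).

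The kernel in (14) is bounded by $e^{C\sigma}/(1+(t-x)^2)$. We choose $\sigma=16(C+L/x)$, with the constant $C$ of (14), and use the Cauchy–Schwarz inequality. For $8y_0\le k\le2N$ and some constant $C_2$, this gives

$$\max_{B_k}|V|^2\le C\delta^{-C_2/k}\int_0^{6k}\frac{|V(t)|^2}{1+(t-k\pi)^2}\,dt+C\delta^2.$$

Fix an integer $k_1\ge8y_0$ with $C_2/k_1<4\theta'/\pi$. By (12), the terms of (6) with $k_1\le k\le L$ add up to at most $C\delta^{2-C_2/k_1}L^{2\gamma+1}\le Cr^2$. For $k>L$ the factor $\delta^{-C_2/k}$ is bounded, so those terms add up to at most $C\delta^2N^{2\gamma+1}\le CN^{-2\beta}$.

*Low frequencies.* Choose $\vartheta<\pi/2$ close to $\pi/2$ and then $\eta>0$ small, so that

$$v(z):=1-|\arg z|/\vartheta-\eta\operatorname{Re}(z+1/z)>1-2\theta'/\pi$$

on a neighbourhood of the compact set $\Omega\cap\{x\le k_1\pi\}$. The set $\{z\in\mathbb H:v(z)\ge0\}$ is compact. On it the primitive $Q(z)=\int_1^zV$ is bounded, by (11). At its real points $|Q|\le C\delta$, by (12).

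The function $\ln|Q|+Lv$ is subharmonic on the upper and on the lower half of $\{v>0\}$, and it is at most $C$ on their boundaries. Thus $|Q|\le C\delta^{v}$ on this set. Cauchy's estimate gives $|V|\le C\delta^{1-2\theta'/\pi}\le Cr$ on $\Omega\cap\{x\le k_1\pi\}$. As $r^2\le N^{-2\beta}$, condition (6) holds, and Lemma 2 proves (a).

**(b)** Write $\tilde F_1=F_1(s\,\cdot)$ and consider

$$W:=e^{\psi_1+\psi_2}(D'\phi_2-D\phi_2')=\tilde F_1'F_2-\tilde F_1F_2'-(\psi_1'-\psi_2')\tilde F_1F_2.$$

By (11), the second expression gives $|W(z)|\le e^{C|z|}$ for $x\ge1/2$. Put $T=\eta L^{1/2}$ and $R=\eta L^{3/4}$ with a small constant $\eta$, and let $\zeta=z-1/2$.

On $[1,L+1]$ we have $|D'|\le CL$. Together with (10) this gives $|D|^3\le C\delta^2L^2$ on $[1,L]$, so $|D|\le e^{-L/2}$ there. On the disc $|\zeta-T|\le T/2$ we have $|\psi_j|\le CT^2$. In its upper and lower halves, the real diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at points with $|\zeta-T|\le T/4$. So $|D|\le\exp(CT^2-L/6)$ at these points. For small $\eta$, Cauchy's estimates and the first expression for $W$ give

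$$|W|\le e^{-L/7}\qquad\text{for }|\zeta-T|\le T/8.\tag{15}$$

For $\rho\ge2T$, the Green function of the half-disc $\{\operatorname{Re}\zeta>0,|\zeta|<\rho\}$ with pole $T$ is

$$\mathfrak g(\zeta)=\ln\Big|\frac{\zeta+T}{\zeta-T}\Big|-\ln\Big|\frac{\rho^2+T\zeta}{\rho^2-T\zeta}\Big|=\operatorname{artanh}\frac{2T\operatorname{Re}\zeta}{|\zeta|^2+T^2}-\operatorname{artanh}\frac{2T\rho^2\operatorname{Re}\zeta}{\rho^4+T^2|\zeta|^2}.$$

It is less than $3$ on $|\zeta-T|=T/8$. By (15) and the maximum principle, $\ln|W|\le C\rho-L\mathfrak g/21$ on the half-disc outside this circle. For a given point take $\rho=2(|\zeta|+T)$. Since $\operatorname{artanh}'\ge1$, we have $\mathfrak g(\zeta)\ge T\operatorname{Re}\zeta/(|\zeta|+T)^2$. Hence, for $1\le x\le R$ and $|y|\le2y_0$, outside the disc in (15),

$$\ln|W(z)|\le(x+T)\Big(C-c\,\frac{LTx}{(x+T)^3}\Big).$$

The fraction is at least $\frac18\min\{L/T^2,LT/R^2\}\ge1/(8\eta)$. For small $\eta$ we conclude that $|W|\le e^{-T}$ whenever $1\le x\le R$ and $|y|\le2y_0$.

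As $s\to1$, we can choose $\xi\in[R-\pi,R]$ with $|\sin\xi|\ge1/2$ and $|\sin s\xi|\ge1/2$; each condition excludes a set of measure $\pi/3+o(1)$. By Lemma 1, $|\tilde F_1F_2|\ge cR^{-2}$ on the boundary of the rectangle $\{1\le x\le\xi,\ |y|\le2y_0\}$.

The logarithmic derivative of $\phi_1/\phi_2$ is $W/(\tilde F_1F_2)$, and $\phi_2(1)/\phi_1(1)=1+O(e^{-L/2})$. Integrating along the boundary from $z=1$ gives $|1-\phi_2/\phi_1|\le CR^3e^{-T}$ on it. Since $V=\tilde F_1\cdot(1-\phi_2/\phi_1)$, the maximum principle yields $|V|\le CR^3e^{-T}$ on the whole rectangle.

Now apply Lemma 2 with $N=\lfloor R/7\rfloor$ and $\tan\theta_1=y_0$. The condition on $K$ holds by Lemma 1(v). The loss is therefore at most $CR^{-2\beta}$, which proves (b). ■

For the lower bounds we need a way to perturb an error distribution without destroying its shape.

**Lemma 5** *Let $\alpha\ge0$ and $0\le d\le\gamma$. Let $\kappa$ be holomorphic on $\mathbb H$ with $|\kappa(z)|\le d|1+z|^{-2}$. Then*

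$$G_\kappa^{ft}(t)=e^{-\alpha t^2}(1+t)^{-\gamma}\exp\Big(-\int_0^t\kappa\Big),\qquad t>0,$$

*defines a weakly bell-shaped distribution with $|G_\kappa^{ft}|\ge e^{-d}G_0^{ft}$. Moreover, for densities $f_0,f_1$ on $[-1,1]$ and $D=F_1G_\kappa^{ft}-F_0G_0^{ft}$,*

$$\chi^2(f_1*G_\kappa,\,f_0*G_0)\le C\int_0^\infty(|D|^2+|D'|^2)\,dt,\tag{16}$$

*where $C$ depends only on $\alpha$ and $\gamma$.*

**Proof of Lemma 5:** The function $p(z)=\gamma/(1+z)+\kappa(z)$ has nonnegative real part, and $|p(z)|\le2\gamma/|1+z|$. It belongs to the Hardy space $H^2$ of $\mathbb H$. So, with the boundary values $w(\sigma)=\pi^{-1}\operatorname{Re}p(-i\sigma)\ge0$,

$$p(z)=\int_{\mathbb R}\frac{w(\sigma)}{z+i\sigma}\,d\sigma,\qquad\int_0^tp=\int_{\mathbb R}\ln(1-it/\sigma)\,w(\sigma)\,d\sigma.$$

The last expression is a mixture of exponents of gamma distributions and their reflections. Its Lévy density satisfies $u\ell(\pm u)=\int_0^\infty e^{-\sigma u}w(\pm\sigma)d\sigma$ for $u>0$. Hence (B2) applies. The bound on $|G_\kappa^{ft}|$ is immediate.

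The distribution $G_0$ is that of $\sqrt{2\alpha}\,Z_1+Z_2Z_3$, where the $Z_j$ are independent and standard normal, gamma with shape $\gamma$, and Cauchy, respectively. Restricting to $|Z_1|\le1\le Z_2\le2$ shows that $(f_0*G_0)(u)\ge c/(1+u^2)$. Then (16) follows from Parseval's identity, as in Fan (1991) and Meister (2005). ■

**Proof of Theorem 2:** We use the methods of Le Cam and Assouad in their $\chi^2$-form (Tsybakov (2009), Theorems 2.2 and 2.12). If two hypotheses have $\chi^2$-distance $O(1/n)$ per observation, the maximal risk is at least a constant times their squared distance. If this holds for all neighbours in a cube of orthogonal perturbations, the maximal risk is at least a constant times the squared diameter of the cube.

**(a), first term.** Use the fixed error $G_0$ with $\alpha=0$. Let $\varphi\ne0$ be infinitely differentiable and supported in $(0,1)$, with vanishing moments of orders $0,\dots,\lceil\gamma\rceil+1$. Put $N=\lceil n^{1/(2\beta+2\gamma+1)}\rceil$ and

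$$f_\tau(u)=\frac12+N^{-\beta}\sum_{j=0}^{N-1}\tau_j\,\varphi(Nu-j),\qquad\tau\in\{0,1\}^N.$$

The norms $\|f_\tau\|_\beta$ are bounded, as one sees by interpolation between integer orders. So $f_\tau\in\mathcal F$ for large $n$. The transforms $F_\tau$ converge to $\sin z/z$ uniformly on the compact set $\{|x|\tan\theta\le|y|\le y_0\}$, where the limit has no zeros. With Lemma 1(i), this gives $f_\tau\in\mathcal F_\theta$.

We have $|\varphi^{ft}(t)|+|(\varphi^{ft})'(t)|\le C\min\{|t|^\gamma,|t|^{-1}\}$. For neighbours, (16) is therefore at most $CN^{-2\beta-2\gamma-1}\le C/n$. The squared diameter of the cube is $cN^{-2\beta}$, which is the first term.

**(a), second term.** We move one pair of zeros and hide the change in the error. Again let $\alpha=0$. Put $a=\pi\tan\theta$ and

$$f_\eta(u)\propto e^{au}(1+\eta\cos\pi u),$$

where $\eta\ge0$ is small. With $w=z-ia$,

$$F_\eta(z)=\text{const}\cdot\frac{\sin w}w\cdot\frac{(1-\eta)w^2-\pi^2}{w^2-\pi^2}.$$

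In $\mathbb H$, only the zero $z_0=\pi+ia$ depends on $\eta$. It moves to $z_\eta=\pi(1-\eta)^{-1/2}+ia$, which decreases its angle. So $f_\eta\in\mathcal F_\theta$ for large $M$ and small $\lambda$. Also $\|f_\eta-f_0\|\ge c\eta$.

Let $\Lambda$ be the logarithmic derivative of $F_\eta/F_0$. Its poles in $\mathbb H$ are $z_\eta$ and $z_0$, with residues $1$ and $-1$. Put $\omega=\pi^{-1}\ln n$ and $\eta=c_0\omega^{-1}e^{-\omega(\pi/2-\theta)}$, and define

$$B(z)=\frac{z^{-i\omega}}{1+z},\qquad\rho(z)=B(z)\Big[\frac1{B(z_\eta)(z-z_\eta)}-\frac1{B(z_0)(z-z_0)}\Big],\qquad\kappa=\Lambda-\rho.$$

The poles cancel, so $\kappa$ is holomorphic on $\mathbb H$.

Fix a small closed disc around $z_0$ inside the open first quadrant. We have $|z^{-i\omega}|=e^{\omega\arg z}$ and $\omega\eta\to0$. So the mean value inequality gives, for $z\in\mathbb H$ outside the disc,

$$|\Lambda(z)|\le C\eta|1+z|^{-2},\qquad|\rho(z)|\le C\eta\omega\,e^{\omega(\arg z-\theta)}|1+z|^{-2}.$$

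Hence $|\kappa(z)|\le Cc_0|1+z|^{-2}$ there, and by the maximum principle also inside the disc. For small $c_0$, Lemma 5 shows that $G_\kappa$ is a weakly bell-shaped member of $\mathcal G_\mu^\gamma$.

On the positive axis $|\rho(t)|\le Cn^{-1/2}(1+t)^{-2}$, and

$$D(t)=F_\eta(t)G_\kappa^{ft}(t)-F_0(t)G_0^{ft}(t)=F_0(t)G_0^{ft}(t)\Big[\exp\Big(\int_0^t\rho\Big)-1\Big].\tag{17}$$

By Lemma 1, $|D|+|D'|\le Cn^{-1/2}/(1+t)$. So (16) is $O(1/n)$, and the risk is at least $c\eta^2\ge cn^{-(1-2\theta/\pi)}(\ln n)^{-2}$.

**(b)** In Lemma 5 choose $\alpha,\gamma>0$ so small that $G_0^{ft}(\nu)>\mu$. For a large integer $N$, let $f_0=1/2$ and $f_1=f_0+h$, where

$$h(u)=N^{1/4-\beta}\cos^{2N}(\pi u/2)\cos(4\pi Nu).$$

This is a trigonometric polynomial with frequencies $\pi k$, $3N\le k\le5N$. It satisfies $\int h=0$ and $\|h\|\asymp N^{-\beta}$, hence $\|h\|_\beta\le C$. So $f_1\in\mathcal F$.

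We apply the formula

$$\int_{-1}^1\cos^{2N}(\pi u/2)\,e^{i\pi wu}\,du=\frac{2(-1)^N(2N)!}{4^N}\cdot\frac{\sin\pi w}{\pi\prod_{j=-N}^N(w-j)}$$

with $w=z/\pi\pm4N$. It shows that $F_1/F_0$ is holomorphic for $|z|\le\pi N$, with $|F_1/F_0-1|\le4^{-N}$. For large $N$, its logarithmic derivative $\Lambda$ thus satisfies $|\Lambda|\le4^{-N}$ on $|z|\le3N$.

This time put $B(z)=(1+z)^{-2}\exp(-N^2/(2z))$. Then $|\Lambda/B|\le2^{-N}/3$ for $N\le|z|\le3N$. Split the Laurent series of $\Lambda/B$ at zero into its regular part $v_+$ and its principal part $v_-$. Cauchy's formula on the circles of radii $3N$ and $N$ gives

$$|v_+|\le2^{-N}\text{ on }|z|\le2N,\qquad|v_-|\le2^{-N}\text{ on }|z|\ge2N.$$

The function $\kappa=Bv_-$ is holomorphic on $\mathbb H$, and it equals $\Lambda-Bv_+$ for $|z|\le2N$. As $|B(z)|\le|1+z|^{-2}$ on $\mathbb H$, we obtain $|\kappa(z)|\le2^{1-N}|1+z|^{-2}$. So $G_\kappa$ is a weakly bell-shaped member of $\mathcal G_{\mu,\nu}$ for large $N$.

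For $t\le2N$, the difference $D=F_1G_\kappa^{ft}-F_0G_0^{ft}$ has the form (17) with $\rho=Bv_+$. Therefore

$$|D|+|D'|\le C(1+t)\exp\big(-\alpha t^2-N^2/(2t)\big),\qquad0<t\le2N.$$

For $t>2N$ we have the trivial bound $C(1+t)e^{-\alpha t^2}$. Since $\alpha t^2/2+N^2/(2t)\ge cN^{4/3}$ for all $t>0$, the bound (16) is at most $C\exp(-cN^{4/3})$. This is $O(1/n)$ for $N=\lceil C(\ln n)^{3/4}\rceil$ with $C$ large. The risk is then at least $cN^{-2\beta}\ge c(\ln n)^{-3\beta/2}$. ■
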